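# Which Functions Are Hyper-Objectives? Sharp Representation Bounds for Bilevel Optimization under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonconvex–strongly-convex bilevel optimization, the hyper-objective can have one derivative fewer than the lower-level function. We ask whether every function with this reduced smoothness occurs. When both levels are equally smooth, we characterize the hyper-objectives with dimension-free constants: they are exactly the functions that can be smoothed at the rate achieved by extrapolated value-function penalties. In particular, a scalar lower level is as expressive as one of any dimension. We then determine the cost of representing an arbitrary function on $\mathbb R^d$ with a $\nu$-Hölder Hessian. With a linear upper level, the Hölder constant of the lower-level third derivative is $\Theta(\sqrt d)$ in the worst case. If any upper level smoother than the target is allowed, the cost is $\Theta(d^{(2+\nu)/(6+2\nu)})$. Upper and lower bounds match without logarithmic factors and extend to all higher orders of smoothness.

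## 1 Introduction

A bilevel problem with upper level $f$ and strongly convex lower level $g$ amounts to minimizing the hyper-objective

$$\varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\qquad x\in\mathbb R^d. \tag{1}$$

Fully first-order methods replace $\varphi$ by the penalty function

$$L_\lambda^*(x)=\min_y\{f(x,y)+\lambda(g(x,y)-g^*(x))\},\qquad g^*(x)=\min_y g(x,y).$$

Our starting point is [1], where $\nabla^2f$ is $\nu_f$-Hölder and $\nabla^3g$ is $\nu_g$-Hölder. Using two exponents exposes an unusual phenomenon. If $\nu_f=1>\nu_g$, the Hessian of $\varphi$ is in general only $\nu_g$-Hölder. Nevertheless, by [1, Lemmas 1 and 2], $L_\lambda^*$ is within $O(1/\lambda)$ of $\varphi$ and has an $O(\lambda^{1-\nu_g})$-*Lipschitz* Hessian. The penalty therefore smooths the hyper-objective beyond second order at no cost in the dimension, which neither convolution nor the Moreau envelope does for general functions.

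This suggests two questions. (i) Does such smoothability characterize hyper-objectives? (ii) How large must the constants of $(f,g)$ be in order to represent an arbitrary function with a Hölder Hessian? The second question is trivial if $f$ may be as rough as the target, since one can take $f=\varphi$. We answer both questions when the roughness has to come from the lower level.

### 1.1 Related Work

**Bilevel optimization.** Regularity of $\varphi$ is derived from that of $(f,g)$ in [2; 3], and the penalty is analyzed in [4; 5; 1]. The penalty is a difference quotient of a perturbed value function [6], and [7] introduces its higher-order versions. We use both ideas. The lower complexity bounds of [8] have a quadratic lower level, so they do not encounter our questions.

The closest work on the converse direction is [9], which describes the value functions of smooth and polynomial bilevel programs without imposing strong convexity; [10] treats mixed-integer linear programs. Those results identify classes of functions or sets. We ask for the constants that enter complexity bounds.

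**Smoothing in high dimension.** Lasry–Lions regularization produces Lipschitz gradients with dimension-free constants [11]. Randomized smoothing loses a factor $\sqrt d$ [12], which is essentially unavoidable for oracle-efficient smoothers [13]. At second order there is an obstruction to existence. Nemirovskii and Semenov [14] found a uniformly continuous function on the Hilbert ball that is not a uniform limit of functions with uniformly continuous Hessians; see also [15; 16]. Together with [11], this gives a qualitative form of the case $s=2$ of Proposition 1 below. We need the exact dependence on $d$ at every order, which we did not find in the literature.

**Table 1:** Worst-case cost of representing a function in the unit ball of $C^{2,\nu}(\mathbb R^d)$. Here $\rho_g$ is the Lipschitz constant of $\nabla^2g$ and $M_g$ is the $\nu$-Hölder constant of $\nabla^3g$. Base constants are defined in Assumption 1.

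| Upper level | Quantity | Cost |
|---|---|---|
| As rough as the target | all constants | $O(1)$, trivially |
| Linear, base constants $\Theta(1)$ | $\rho_g$, for $\nu<1$ | $\Theta(d^{(1-\nu)/2})$, Theorem 2 |
| Linear, base constants $\Theta(1)$ | $M_g$ | $\Theta(d^{1/2})$, Theorem 2 |
| Any $f$ smoother than the target | $M_g\frac{C_f}{\mu}(1+\frac{L_g}{\mu})^{2+\nu}$ | $\Theta(d^{\frac{2+\nu}{6+2\nu}})$, Theorem 3 |

### 1.2 Our Contribution

1. We prove a converse to the penalty estimates. It characterizes hyper-objectives with constants independent of $d$ and $d_y$ (Theorem 1).
2. We find the sharp cost of representing a general Hölder-smooth function, both when the smoothness constants of $f$ are counted (Theorem 2) and when they are unrestricted (Theorem 3).
3. We deduce that the problem class of [1] changes abruptly across the line $\nu_f=\nu_g$ (Remark 1).

**Organization.** Section 2 fixes the setting. Section 3 constructs lower levels, and Section 4 gives the obstruction and the main theorems. Section 5 concludes. Proofs are in the appendix.

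**Notation.** Vectors carry the Euclidean norm and tensors the operator norm. $B_R$ is the ball of radius $R$ about the origin. For $r=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$, let $[h]_r$ be the $\alpha$-Hölder constant of $\nabla^kh$. Put $\|h\|_0=[h]_0=\sup\|h\|$ and $\|h\|_r=\sum_{j=0}^k[h]_j+[h]_r$. Throughout, $s\ge2$ is real and $m=\lceil s\rceil$. Unless stated otherwise, $C,c>0$ depend only on the orders of smoothness involved. They never depend on a dimension.

## 2 Preliminaries

**Assumption 1.** The function $g$ is $\mu$-strongly convex in $y$ and $[g]_2\le L_g$. The function $f$ is $C_f$-Lipschitz in $y$ and $[f]_2\le L_f$.

We call $\mu,L_g,C_f,L_f$ the *base constants*. A *representation* of $\varphi$ is a pair $(f,g)$, with any finite $d_y$, that satisfies Assumption 1 and (1).

The setting of [1] corresponds to $s=2+\nu_g$, with $\rho_g=[g]_3$ and $M_g=[g]_{s+1}$. At $\nu_g=0$ we use the usual Lipschitz-Hessian condition $[g]_3<\infty$, and read $C^{2,0}$ as $C^{1,1}$.

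**Definition 1.** Let $0<A\le B$. A function $\varphi$ is *$(A,B)$-smoothable* if $[\varphi]_s\le A$ and, for every $t\in(0,1]$, some function $\varphi_t$ satisfies

$$[\varphi-\varphi_t]_0\le At^s,\qquad [\varphi_t]_s\le A,\qquad [\varphi_t]_{s+1}\le B/t .$$

We use the classical Hölder calculus [17, Appendix A]. For $0\le a<q<b$,

$$[h]_q\le C[h]_a^{\frac{b-q}{b-a}}[h]_b^{\frac{q-a}{b-a}}\ \text{ on }\mathbb R^d,\qquad \|h\|_b\le C([h]_0+[h]_b)\ \text{ on }B_1. \tag{2}$$

The constants are dimension-free, because each instance involves only boundedly many points and directions and can be checked on their span. On convex domains, the product and chain rules give

$$\|h_1h_2\|_r\le C\|h_1\|_r\|h_2\|_r,\qquad \|h\circ\gamma\|_r\le C\|h\|_r\big(1+\|\nabla\gamma\|_{(r-1)_+}\big)^{\lceil r\rceil}. \tag{3}$$

The extrapolation weights $w_j=(-1)^{j-1}\binom mj$, $1\le j\le m$, satisfy $\sum_j w_j=1$ and $\sum_j w_jj^i=0$ for $1\le i<m$. For a function $\phi$ of one variable, Taylor's theorem therefore gives

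$$\Big|\sum_jw_j\phi(jt)-\phi(0)\Big|\le C[\phi]_st^s,\qquad \Big|\sum_jw_j\frac{\phi(jt)-\phi(0)}{jt}-\phi'(0)\Big|\le C[\phi]_{s+1}t^s. \tag{4}$$

**Lemma 1.** *Let $r>2$, let $U$ be open and convex, and let $h:U\times\mathbb R^{d_y}\to\mathbb R$ be $\mu$-strongly convex in $y$, with minimizer $y_h(x)$ and minimum $h^*(x)$.*

*i. If $\|\nabla^2h\|_{r-2}\le K$, then $\|\nabla y_h\|_{r-2}+\|\nabla^2h^*\|_{r-2}\le C(r,K,\mu)$.*

*ii. If $U$ is the whole space, $[h]_2\le L$ and $[h]_r<\infty$, then $[h^*]_2\le L+L^2/\mu$ and $[h^*]_r\le C(r,L,\mu)[h]_r$.*

The next lemma is a simple form of the penalty estimates in [4; 5; 1].

**Lemma 2.** *Under Assumption 1, for $r>2$ and $\lambda\ge\max\{1,2L_f/\mu\}$,*

$$0\le\varphi-L_\lambda^*\le\frac{C_f^2}{2\mu\lambda},\qquad [L_\lambda^*]_r\le C'([f]_r+\lambda[g]_r),$$

*where $C'$ depends only on $r$ and the base constants.*

## 3 Building a Lower Level from Smooth Approximations

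The construction has three steps. We smooth the target at every scale, join the approximations into one function $V(x,t)$, and take a conjugate in $t$.

**Smoothing.** Gaussian convolution supplies approximations of any target.

**Lemma 3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ satisfy $[\varphi]_s\le1$, and put $D=d^{s/(2s+2)}$. Then $\varphi$ is both $(C,C\sqrt d)$-smoothable and $(CD,CD)$-smoothable, with $C^\infty$ approximations.*

**Lifting.** The second step follows the classical dyadic construction for traces [18]. Given the approximations, it loses nothing in the dimension.

**Lemma 4.** *If $h$ is $(A,B)$-smoothable and $[h]_0\le A$, there is $V:\mathbb R^{d+1}\to\mathbb R$ with*

$$\partial_tV(x,0)=h(x),\qquad \|V\|_s\le CA,\qquad [V]_{s+1}\le CB .$$

**Conjugation.** The last step turns this derivative into a minimizer.

**Lemma 5.** *Suppose $[V]_2\le1/2$ and $[V]_{s+1}<\infty$. Then*

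$$g(x,y)=\max_{t\in\mathbb R}\{V(x,t)-ty-t^2/2\}$$

*is $\frac23$-strongly convex in $y\in\mathbb R$, and $y^*(x)=\partial_tV(x,0)$. Moreover, $[g]_2\le C$ and $[g]_r\le C[V]_r$ for $2<r\le s+1$.*

Moving one coarse approximation into the upper level removes the need for a bounded target.

**Lemma 6.** *Let $M\ge1$ and $[\varphi]_2\le1$, and let $\varphi$ be $(M,M)$-smoothable. For some $t_0\in(0,1]$, $\varphi$ has a representation with $d_y=1$, $f(x,y)=\varphi_{t_0}(x)+y$, and*

$$\mu=\tfrac23,\qquad L_g\le C,\qquad [g]_{s+1}\le CM,\qquad L_f+[f]_{s+1}\le CM^2 .$$

## 4 Representation Analysis

### 4.1 Tools for Analysis

Both lower bounds use a function that cannot be smoothed better than Gaussian convolution smooths it. We construct it at random.

Let $n=\lfloor d/2\rfloor$ be large, $N=\lceil n^{s-1}\rceil$ and $\beta=(Nn)^{-1/2}$. In this construction, points are written $z=(x,p)\in\mathbb R^n\times\mathbb R^n$. Fix a nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[1/2,1]$, with $|\psi|\le1$ and

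$$\mathbb E[\psi(\xi)\xi^j]=0\quad(0\le j\le m),\qquad \xi\sim\mathcal N(0,1). \tag{5}$$

A small multiple of $e^{\zeta^2/2}$ times the $(m+1)$-st derivative of a bump function works. Draw $a_1,b_1,\dots,a_N,b_N$ independently and uniformly from $\{\pm1\}^n$, and define

$$F_0(x,p)=\beta\sum_{i=1}^N\psi(\langle a_i,x\rangle)\sin\langle b_i,p\rangle,\qquad P(x)=\beta\sum_{i=1}^N\psi(\langle a_i,x\rangle)\,b_i .$$

Let $F_1=\chi_0F_0$, where $\chi_0:\mathbb R^d\to[0,1]$ is a fixed smooth function of $\|z\|^2$, equal to $1$ on $B_3$ and supported in $B_4$. For $X\sim\mathcal N(0,I_n/n)$ independent of the signs, define

$$\mathcal D(G)=\mathbb E_X\big[G(X,P(X))-G(X,-P(X))\big].$$

If $d$ is odd, $F_0$ ignores the last coordinate and $\mathcal D$ sets it to zero.

The next three lemmas show that $F_1$ distinguishes the graphs of $P$ and $-P$, while no smoother function of bounded norm can. Their expectations are over the signs.

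**Lemma 7.** $\mathbb E\|F_1\|_s^2\le C$.

**Lemma 8.** *There is $c_1>0$ such that $\mathbb E\,\mathcal D(F_1)\ge c_1$ for all large $n$.*

**Lemma 9.** *There is a function $K\ge1$ of the signs, with $\mathbb EK\le C$, such that for every $r\in(s,s+1]$ and every $G$,*

$$|\mathcal D(G)|\le CK\,\|G\|_r\,n^{-(r-s)/2}.$$

**Proposition 1.** *There is $c_0>0$ and, for every $d$, a function $F\in C^\infty(\mathbb R^d)$ supported in $B_1$, with $\|F\|_s\le1$ and the following property. If $r\in(s,s+1]$ and $|G-F|\le c_0$ on $B_2$, then*

$$1+[G]_r\ge c\,d^{(r-s)/2}.$$

The last tool shows that, at small scales, a smoother upper level contributes to the roughness of $\varphi$ only through its gradient at one point. Define

$$\Gamma_s(f,g)=[g]_{s+1}\,\frac{C_f}{\mu}\Big(1+\frac{L_g}{\mu}\Big)^s .$$

**Lemma 10.** *Let $(f,g)$ represent $\varphi$, with $[g]_{s+1}<\infty$. Suppose $[f]_r$ is finite near $(0,y^*(0))$ for some $r>s$. Then there are a polynomial $\Pi$ of degree at most $s$ and a function $W:\mathbb R^{d+1}\to\mathbb R$ with $[W]_{s+1}\le2^{s+1}\Gamma_s(f,g)$ such that*

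$$\varphi(x)=\partial_tW(x,0)+\Pi(x)+o(\|x\|^s)\qquad(x\to0).$$

### 4.2 Main Results

**Theorem 1 (characterization).**

*i. Let $(f,g)$ represent $\varphi$, with $L_g,C_f,L_f,[f]_{s+1},[g]_{s+1}\le\ell$. Then $[\varphi]_2\le M$ and $\varphi$ is $(M,M)$-smoothable, where $M$ depends only on $s,\ell,\mu$. Each $\varphi_t$ can be taken to be a linear combination of $m$ penalty functions.*

*ii. Conversely, let $[\varphi]_2\le M$ and let $\varphi$ be $(M,M)$-smoothable. Then $\varphi$ has a representation as in (i) with $d_y=1$, $\mu=2/3$ and $\ell\le C(1+M)$. Its upper level has the form $f_0(x)+My$.*

Thus every problem in (i) has exactly the same hyper-objective as a problem with a scalar lower level, whose constants do not depend on $d$ or $d_y$. The case $s=2$ describes the hyper-objectives of problems with Lipschitz Hessians at both levels.

**Theorem 2 (cost when both levels are counted).**

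*i. Every $\varphi:\mathbb R^d\to\mathbb R$ with $\|\varphi\|_s\le1$ has a representation with $d_y=1$, $f(x,y)=Cy$, $\mu=2/3$, $L_g\le C$, and*

$$[g]_r\le C\,d^{(r-s)/2}\qquad\text{for every } r\in(s,s+1].$$

*ii. There is a compactly supported $\varphi\in C^\infty(\mathbb R^d)$ with $\|\varphi\|_s\le1$, all of whose representations satisfy*

$$1+[f]_r+[g]_r\ge c'\,d^{(r-s)/2}\qquad\text{for every } r\in(s,s+1].$$

*Here $c'>0$ depends only on $s$, $r$ and the base constants.*

Taking $s=2+\nu$ and $r\in\{3,3+\nu\}$ gives the middle rows of Table 1. One might hope to avoid this cost by using a smooth upper level with very large derivatives. Doing so lowers the exponent, but leaves it positive.

**Theorem 3 (cost with an unrestricted smoother upper level).**

*i. Every $\varphi:\mathbb R^d\to\mathbb R$ with $[\varphi]_2,[\varphi]_s\le1$ has a representation with $d_y=1$, $f\in C^\infty$, and*

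$$\Gamma_s(f,g)\le C\,d^{\frac{s}{2s+2}}.$$

*ii. There is a compactly supported $\varphi$ with $\|\varphi\|_s\le1$ such that*

$$1+\Gamma_s(f,g)\ge c\,d^{\frac{s}{2s+2}}$$

*for every representation in which $[f]_r$ is locally finite for some $r>s$.*

**Remark 1.** Consider the class of [1], with largest smoothness constant $\ell$ and $\kappa=\ell/\mu$. Let $\nu=\min\{\nu_f,\nu_g\}$.

- If $0<\nu_f\le\nu_g$, every $\varphi$ with $\|\varphi\|_{2+\nu}\le1$ is a hyper-objective with $\ell,\kappa=O(1)$: take $f=\varphi$ and $g=y^2/2$.
- If $\nu_f>\nu_g$, by any margin, Theorem 3 gives such a $\varphi$ for which every representation has $\ell\kappa^{3+\nu}=\Omega(d^{(2+\nu)/(6+2\nu)})$.

The exponent of $d$ therefore jumps from $0$ to at least $1/3$ across the diagonal.

**Remark 2.** By Proposition 1, the smoothing effect in [1, Lemma 2] does not follow from the regularity of $\varphi$ alone. For some functions in the unit ball of $C^{2,\nu}$, $\nu<1$, every surrogate of accuracy $c_0$ has Hessian Lipschitz constant $\Omega(d^{(1-\nu)/2})$, however it is computed.

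## 5 Conclusion

The smoothability provided by the value-function penalty is the only restriction that two equally smooth levels place on a hyper-objective with Lipschitz gradient. In high dimension this restriction is substantial, and Theorems 2 and 3 measure it up to constant factors. These results concern representation and do not assert new oracle complexity bounds. We leave open a dimension-free characterization when the smoothness of $f$ lies strictly between $s$ and $s+1$, and the optimal dependence of Theorem 1 on the condition number.

## Appendix

## A Proof of Lemmas in Section 2

### A.1 Proof of Lemma 1

Let $\Xi=-\nabla^2_{xy}h\,[\nabla^2_{yy}h]^{-1}$. Implicit differentiation gives

$$\nabla y_h(x)=\Xi(x,y_h(x)),\qquad \nabla^2h^*(x)=(\nabla^2_{xx}h+\Xi\,\nabla^2_{yx}h)(x,y_h(x)).$$

(i) Since $\nabla^2_{yy}h\succeq\mu I$, we have $\|\Xi\|_{r-2}\le C(r,K,\mu)$. In particular, $\nabla y_h$ is bounded. By (3), a bound on $\|\nabla y_h\|_q$ yields one on $\|\nabla y_h\|_{\min\{q+1,r-2\}}$. Iterate from $q=0$, then apply (3) to the second identity.

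(ii) The bound on $[h^*]_2$ follows from the second identity. The rescaling $h\mapsto\rho^{-2}h(\rho\,\cdot)$ commutes with partial minimization, preserves $L$ and $\mu$, and multiplies $[\,\cdot\,]_r$ by $\rho^{r-2}$. Given $H>[h]_r$, choose $\rho^{r-2}=1/H$. By (2), part (i) applies to the rescaled function with $K=C(r,L)$. Hence $[h^*]_r\le C(r,L,\mu)H$, and we let $H\downarrow[h]_r$. ∎

### A.2 Proof of Lemma 2

Choosing $y=y^*(x)$ gives $L_\lambda^*\le\varphi$. If $\delta=\|y-y^*(x)\|$, the penalized objective is at least $\varphi(x)-C_f\delta+\lambda\mu\delta^2/2$. Minimizing over $\delta$ proves the first claim.

For the second, write $L_\lambda^*=\lambda\big((g+f/\lambda)^*-g^*\big)$. The function $g+f/\lambda$ is $\mu/2$-strongly convex in $y$, so Lemma 1(ii) applies to both terms. ∎

## B Proof of Lemmas in Section 3

### B.1 Proof of Lemma 3

The function $\varphi$ has polynomial growth. For $Z\sim\mathcal N(0,I_d)$, define the $C^\infty$ function

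$$S_\sigma(x)=\sum_jw_j\,\mathbb E\varphi(x+j\sigma Z).$$

Clearly $[S_\sigma]_s\le C$. Applying (4) to $\tau\mapsto\varphi(x+\tau Z)$ gives

$$[S_\sigma-\varphi]_0\le C\sigma^s\,\mathbb E\|Z\|^s\le C\sigma^sd^{s/2}.$$

For a unit vector $u$, we have $\partial_u\mathbb E\varphi(x+\sigma Z)=\sigma^{-1}\mathbb E[\langle u,Z\rangle\varphi(x+\sigma Z)]$. Hence $[S_\sigma]_{s+1}\le C/\sigma$.

Take $\sigma=t/\sqrt d$ for the first claim. For the second, take $\sigma=t/D$ and use $D^{s+1}=d^{s/2}$. ∎

### B.2 Proof of Lemma 4

Write $s=k+\alpha$ with $\alpha\in(0,1]$. Let $t_j=2^{-j}$ and $h^{(j)}=h_{t_j}$ for $j\ge0$. Put $h^{(-1)}=0$ and $e_j=h^{(j)}-h^{(j-1)}$. Then

$$[e_j]_0\le CAt_j^s,\qquad [e_j]_s\le2A,\qquad [e_j]_{s+1}\le2B/t_j .$$

Fix a smooth $\chi$ equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Set

$$E_j(x,t)=t\,\chi(t/t_j)\,e_j(x),\qquad V=\sum_{j\ge0}E_j .$$

Rescaling by $t_j$ and using (2) and (3) gives

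$$[E_j]_q\le CAt_j^{s+1-q}\quad(q\le s),\qquad [E_j]_q\le CBt_j^{s+1-q}\quad(q\le s+1). \tag{6}$$

So the series converges in $C^{k+1}$, $\|V\|_s\le CA$, and $\partial_tV(x,0)=\sum_je_j(x)=h(x)$.

It remains to bound the increment of $\nabla^{k+1}V$ between points $(x,t)$ and $(x',t')$ at distance $\delta>0$. Put $\rho=\max\{|t|,|t'|,\delta\}$.

*Indices with $t_j>2\rho$.* If there are any, let $J$ be the largest. Near both points, these terms sum to $t\,h^{(J)}(x)$. Their contribution is at most

$$|t|\,[h^{(J)}]_{s+1}\delta^\alpha+\delta\,[h^{(J)}]_{k+1}+C[h^{(J)}]_s\delta^\alpha\le CB\delta^\alpha.$$

Here we used $|t|,\delta\le t_J$ and the bound $[h^{(J)}]_{k+1}\le CBt_J^{\alpha-1}$ from (2).

*Indices with $t_j\le2\rho$.* If $\rho\le2\delta$, then (6) bounds their contribution by $CB\sum_{t_j\le4\delta}t_j^\alpha\le CB\delta^\alpha$. Otherwise $|t|,|t'|>\rho/2$, so only indices with $t_j\in(\rho/2,2\rho]$ contribute. There are at most two, and each contributes at most $[E_j]_{s+1}\delta^\alpha\le CB\delta^\alpha$. ∎

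### B.3 Proof of Lemma 5

The function $t^2/2+ty-V(x,t)$ is $\frac12$-strongly convex in $t$, and its minimum is $-g(x,y)$. Its quadratic part does not affect seminorms of order above $2$, so Lemma 1(ii) gives the bounds on $g$.

The optimal $t=t(x,y)$ solves $\partial_tV(x,t)=y+t$. Therefore $\partial_yg=-t(x,y)$ and $\partial_y^2g=(1-\partial_t^2V)^{-1}\ge2/3$. Finally, $t(x,y)=0$ exactly when $y=\partial_tV(x,0)$. ∎

### B.4 Proof of Lemma 6

For $t_0\in(0,1]$, put

$$h(x)=t_0^{-s}(\varphi-\varphi_{t_0})(t_0x),\qquad h_t(x)=t_0^{-s}(\varphi_{tt_0}-\varphi_{t_0})(t_0x).$$

Then $[h]_0\le M$, and the functions $h_t$ show that $h$ is $(2M,2M)$-smoothable. Let $\hat V$ be given by Lemma 4, and set $V=t_0^{s+1}\hat V(\cdot/t_0)$. We obtain

$$\partial_tV(\cdot,0)=\varphi-\varphi_{t_0},\qquad [V]_2\le CMt_0^{s-1},\qquad [V]_{s+1}\le CM .$$

Choose $t_0=c/M$ so that $[V]_2\le1/2$. Lemma 5 gives a lower level with $y^*=\varphi-\varphi_{t_0}$, so $f=\varphi_{t_0}+y$ completes the representation. We have $[f]_{s+1}\le M/t_0\le CM^2$. By (2), $[f]_2\le1+[\varphi-\varphi_{t_0}]_2\le CM$. ∎

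## C Proof of Results in Section 4

### C.1 Proof of Lemma 7

Let $\Psi(\zeta_1,\zeta_2)=\psi(\zeta_1)\sin\zeta_2$ and $A_iz=(\langle a_i,x\rangle,\langle b_i,p\rangle)$, so that $F_0=\beta\sum_i\Psi(A_i\,\cdot)$.

Since $F_0$ vanishes near the origin, $\|F_1\|_s$ is at most $C$ times the seminorm $[F_0]_s$ on $B_4$. That seminorm is always at most $n^C$. It therefore suffices to bound it by $C$ with probability at least $1-Ce^{-n}$.

An $l\times n$ matrix of independent signs has norm at most $C(\sqrt l+\sqrt n+\tau)$ with probability at least $1-2e^{-\tau^2}$ [19, Theorem 4.4.5]. If $s=2$, then $N=n$, and taking $\tau=\sqrt n$ gives

$$\|\nabla^2F_0\|\le C\beta\sup_{\|u\|=1}\sum_i\|A_iu\|^2\le C .$$

Now let $s=k+\alpha>2$ with $\alpha\in(0,1]$. Take $\tau^2=n+2|I|\log N$ and a union bound over index sets $I$. With probability at least $1-4e^{-n}$,

$$\sum_{i\in I}\|A_iu\|^2\le C_1(n+|I|\log N)\qquad\text{for all } I\subseteq\{1,\dots,N\},\ \|u\|\le1, \tag{7}$$

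where $C_1\ge1$. Fix unit vectors $u,v$ and points $z,z+tv\in B_4$ with $t>0$. Define

$$\Delta_i=\big(\nabla^k\Psi(A_iz+tA_iv)-\nabla^k\Psi(A_iz)\big)[A_iu,\dots,A_iu].$$

By polarization, it is enough to show $\beta|\sum_i\Delta_i|\le Ct^\alpha$ uniformly in $z,u,v,t$. We separate large and small projections, as is customary for empirical moments [20]. Put

$$q_i=\|A_iu\|^2+\|A_iv\|^2,\qquad T=4C_1\log N,\qquad \theta_i=\min\{1,(2-q_i/T)_+\}.$$

*Large projections.* Let $I=\{i:q_i>T\}$ and $S=\sum_{i\in I}q_i$. Since $|I|\le S/T$, (7) gives $S\le2C_1n+S/2$, so $S\le4C_1n$. Also $|\Delta_i|\le Ct^\alpha q_i^{s/2}$. Hence

$$\beta\sum_i(1-\theta_i)|\Delta_i|\le C\beta t^\alpha S^{s/2}\le Ct^\alpha\sqrt{n^{s-1}/N}\le Ct^\alpha .$$

*Small projections.* We have $\theta_i\Delta_i=\int_0^tY_i(z+\tau v,u,v)\,d\tau$, where

$$Y_i(z,u,v)=\theta_i\,\nabla^{k+1}\Psi(A_iz)[A_iu,\dots,A_iu,A_iv].$$

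Regard the $Y_i$ as independent random functions of $\omega=(z,u,v)\in\Omega=B_4\times B_1\times B_1\subset\mathbb R^{6n}$. They are centered, because replacing $b_i$ by $-b_i$ changes the sign of $Y_i$. They satisfy $Y_i(0)=0$ and $|Y_i|\le CT^{(k+1)/2}$. Moreover,

$$|Y_i(\omega)-Y_i(\omega')|\le C(1+q_i+q_i')^{\frac{k+2}{2}}\big(\|A_i(z-z')\|+\|A_i(u-u')\|+\|A_i(v-v')\|\big).$$

This increment is always at most $n^C\|\omega-\omega'\|$. By the Cauchy–Schwarz and Khintchine inequalities, its $L^2$ norm is at most $C\|\omega-\omega'\|$.

For $0\le j\le J=\lceil C\log n\rceil$, take a $2^{-j}$-net $\Omega_j$ of $\Omega$ with at most $e^{Cn(j+1)}$ points, and put $\Omega_{-1}=\{0\}$. Link each $\omega\in\Omega_j$ to a nearest $\omega'\in\Omega_{j-1}$. Bernstein's inequality and a union bound show that, with probability at least $1-Ce^{-n}$, every link satisfies

$$\Big|\sum_i\big(Y_i(\omega)-Y_i(\omega')\big)\Big|\le C\Big(2^{-j}\sqrt{Nn(j+1)}+n(j+1)T^{\frac{k+1}2}\Big).$$

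If the constant in $J$ is large enough, passing from a point of $\Omega$ to a nearest point of $\Omega_J$ changes $\sum_iY_i$ by at most $1$. Summing along the links gives

$$\sup_\Omega\Big|\sum_iY_i\Big|\le C\sqrt{Nn}+Cn(\log n)^{\frac{k+5}2}\le C\sqrt{Nn},$$

since $\sqrt{Nn}\ge n^{s/2}$ and $s>2$. As $t\le8$, we conclude that $\beta|\sum_i\theta_i\Delta_i|\le Ct\le Ct^\alpha$. ∎

### C.2 Proof of Lemma 8

Put $\psi_i=\psi(\langle a_i,X\rangle)$ and $\eta=\beta n\le1$. Then

$$\langle b_i,P(X)\rangle=\eta\psi_i+R_i,\qquad R_i=\beta\sum_{j\ne i}\psi_j\langle b_i,b_j\rangle .$$

Condition on $X$ and all the $a_j$. Then $R_i$ is symmetric with $\mathbb ER_i^2\le1$, so $\mathbb E\sin R_i=0$ and $\mathbb E\cos R_i\ge1/2$. Also $\psi_i\sin(\eta\psi_i)\ge\eta\psi_i^2/2$. Since $\langle a_i,X\rangle$ is standard normal and $\beta N\eta=1$,

$$\mathbb EF_0(X,P(X))\ge\tfrac14\mathbb E\psi(\xi)^2>0 .$$

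Under the same conditioning, the coordinates of $P(X)$ are independent and sub-Gaussian with variance proxy $1/n$. Thus $\mathbb Ee^{n\|P(X)\|^2/4}\le2^{n/2}$, which gives $\Pr(\|P(X)\|>2)\le(\sqrt2/e)^n$. The same bound holds for $\|X\|$.

So $(X,P(X))\in B_3$ except with exponentially small probability. Since $|F_0|\le\beta N$ is polynomial in $n$, replacing $F_0$ by $F_1$ changes the expectation by $o(1)$. Finally, $F_1$ is odd in $p$, so $\mathcal D(F_1)=2\,\mathbb E_XF_1(X,P(X))$. ∎

### C.3 Proof of Lemma 9

Assume $\|G\|_r=1$. In the manner of Lindeberg's replacement method [21], we change the signs of the summands of $P$ one at a time. Put

$$u_i(x)=\beta\psi(\langle a_i,x\rangle)b_i,\qquad Q_i=\sum_{j<i}u_j-\sum_{j>i}u_j,$$

and note that $\|u_i\|\le N^{-1/2}$. Let $r'=\min\{r,3\}$. Telescoping and Taylor expansion, in which the quadratic terms cancel, give

$$G(x,P)-G(x,-P)=\sum_i\big[G(x,Q_i+u_i)-G(x,Q_i-u_i)\big]=2\sum_i\langle\nabla_pG(x,Q_i),u_i\rangle+O(N^{1-r'/2}). \tag{8}$$

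The error is $O(n^{-(r-s)/2})$, since $N\ge n$ and $r'-2\ge r-s$.

Fix the signs. Write $X=X_i^\perp+\xi_ia_i/n$, where $\xi_i=\langle a_i,X\rangle$ is standard normal and independent of $X_i^\perp$. For $\tau\in[0,1]$, define

$$x_i(\tau)=X_i^\perp+\tau a_i/\sqrt n,\qquad \gamma_i(\tau)=\big(x_i(\tau),Q_i(x_i(\tau))\big),\qquad H_i(\tau)=\langle\nabla_pG(\gamma_i(\tau)),b_i/\sqrt n\rangle .$$

Let $K_i=1+\max_{1\le l\le m}\sup_{[0,1]}\|\gamma_i^{(l)}\|$, which does not depend on $G$ or $r$. Since $r-1\le m$, (3) gives $[H_i]_{r-1}\le CK_i^m$.

At $x=X$, the $i$-th inner product in (8) equals $N^{-1/2}\psi(\xi_i)H_i(\xi_i/\sqrt n)$. It vanishes unless $\xi_i\in[1/2,1]$. Condition on $X_i^\perp$ and expand $H_i$ at $0$. By (5), the Taylor polynomial contributes zero expectation, and the remainder is at most $CK_i^mn^{-(r-1)/2}$.

Set $K=N^{-1}\sum_i\mathbb E_XK_i^m$. The expectation of the last sum in (8) is then at most

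$$CK\,N^{1/2}n^{-(r-1)/2}\le CK\,n^{-(r-s)/2}$$

in absolute value.

It remains to bound $\mathbb EK$. The first component of $\gamma_i$ is affine with unit speed. The $l$-th derivative of the second component is $\beta\sum_{j\ne i}c_jb_j$, where

$$|c_j|\le C\,|\langle a_i,a_j\rangle/\sqrt n|^l$$

and the $c_j$ do not depend on $b_1,\dots,b_N$. It matters here that the term $j=i$ is absent. For every fixed integer $q\ge1$, Jensen's and Khintchine's inequalities give

$$\mathbb E\Big\|\beta\sum_{j\ne i}c_jb_j\Big\|^{2q}\le C_q\,\mathbb E\Big(\frac1N\sum_{j\ne i}c_j^2\Big)^q\le\frac{C_{q,l}}N\sum_{j\ne i}\mathbb E\Big|\frac{\langle a_i,a_j\rangle}{\sqrt n}\Big|^{2lq}\le C_{q,l}',$$

uniformly in $\tau$. Since $\sup_{[0,1]}\|\gamma_i^{(l)}\|\le\|\gamma_i^{(l)}(0)\|+\int_0^1\|\gamma_i^{(l+1)}\|$, we obtain $\mathbb EK_i^m\le C$. ∎

### C.4 Proof of Proposition 1

For bounded $d$, take $F=0$ and $c$ small. For large $d$, Lemmas 7–9 give a constant $\delta>0$ such that

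$$\mathbb E\big[\mathcal D(F_1)-\delta\|F_1\|_s^2-\delta K\big]\ge c_1/2 .$$

Fix signs for which the bracket is at least $c_1/2$. Since $\mathcal D(F_1)\le2\|F_1\|_s$, these signs satisfy

$$\mathcal D(F_1)\ge c_1/2,\qquad \|F_1\|_s\le2/\delta,\qquad K\le4/\delta^2 .$$

Suppose $|G-F_1|\le c_1/8$ on $B_8$, and put $\tilde G=\chi_0(\cdot/2)\,G$. Then $|\tilde G-F_1|\le c_1/8$ everywhere, so $\mathcal D(\tilde G)\ge c_1/4$. By (2) and (3), $\|\tilde G\|_r\le C(1+[G]_r)$. Lemma 9 now gives $1+[G]_r\ge cn^{(r-s)/2}$.

Take $F$ to be a sufficiently small constant multiple of $F_1(4\,\cdot)$. ∎

### C.5 Proof of Lemma 10

Translate $y$ so that $y^*(0)=0$, and let $J$ be the Jacobian of $y^*$ at $0$. Define

$$v=-[\nabla^2_{yy}g(0,0)]^{-1}\nabla_yf(0,0),\qquad \Lambda=f+\langle v,\nabla_yg\rangle .$$

Then $\|J\|\le L_g/\mu$, $\|v\|\le C_f/\mu$, $\varphi(x)=\Lambda(x,y^*(x))$, and $\nabla_y\Lambda(0,0)=0$.

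Both $[\Lambda]_s$ and, by Lemma 1, $[y^*]_s$ are finite near the origin. Let $T$ and $\hat y$ be the Taylor polynomials of $\Lambda$ and $y^*$ of degree $m-1$, and put $E=\Lambda-T$. Then

$$\nabla_yT(z)=O(\|z\|),\qquad y^*(x)-\hat y(x)=O(\|x\|^s),$$

$$\nabla E(z)=O(\|z\|^{s-1}),\qquad y^*(x)-Jx=O(\|x\|^2).$$

The mean value theorem gives

$$\varphi(x)=T(x,\hat y(x))+E(x,Jx)+O(\|x\|^{s+1}).$$

Here $E(x,Jx)=\langle v,\nabla_yg(x,Jx)\rangle+f(x,Jx)-T(x,Jx)$, and $f(x,Jx)$ is a polynomial up to $O(\|x\|^r)$. Collect the polynomial terms and discard monomials of degree above $s$. This yields

$$\varphi(x)=\langle v,\nabla_yg(x,Jx)\rangle+\Pi(x)+o(\|x\|^s).$$

Write $v=\|v\|e$ with $\|e\|=1$, let $R=1+L_g/\mu$, and set

$$W(x,t)=\frac{\|v\|}{R}\,g(x,Jx+Rte).$$

Then $\partial_tW(x,0)=\langle v,\nabla_yg(x,Jx)\rangle$. The linear map inside $g$ has norm at most $2R$, so $[W]_{s+1}\le2^{s+1}\Gamma_s(f,g)$. ∎

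### C.6 Proof of Theorem 1

(i) In this part, constants may depend on $s,\ell,\mu$. Let $\tau_0=\mu/(2\ell)$. For $|\tau|<\tau_0$, the function $g+\tau f$ is $\mu/2$-strongly convex in $y$. Denote its minimizer by $y_\tau(x)$ and its minimum by $V(x,\tau)$. We need three estimates.

First, (2) and Lemma 1(i) give $[V(\cdot,\tau)]_{s+1}\le C$ and $\|\nabla y_\tau\|_{s-1}\le C$.

Second, fix $x$. The Hessian of $(\tau,y)\mapsto g+\tau f$ has blocks $0$, $\nabla_yf$ and $\nabla^2_{yy}(g+\tau f)$, each with $\|\cdot\|_{s-1}\le C$. Lemma 1(i) gives $[V(x,\cdot)]_{s+1}\le C$.

Third, let $\Phi_\tau(x)=\partial_\tau V(x,\tau)=f(x,y_\tau(x))$. Then

$$\nabla\Phi_\tau=\nabla_xf(\cdot,y_\tau)+\nabla y_\tau\,\nabla_yf(\cdot,y_\tau).$$

By (3), the second summand and the derivative of the first both have $\|\cdot\|_{s-1}\le C$. Hence $[\Phi_\tau]_2+[\Phi_\tau]_s\le C$. In particular, this holds for $\varphi=\Phi_0$.

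For $0<\tau<\tau_0$,

$$L^*_{1/\tau}=\frac{V(\cdot,\tau)-V(\cdot,0)}{\tau}=\frac1\tau\int_0^\tau\Phi_\sigma\,d\sigma .$$

Given $t\in(0,1]$, put $\tau=t\tau_0/(2m)$ and $\varphi_t=\sum_jw_jL^*_{1/(j\tau)}$. The first estimate gives $[\varphi_t]_{s+1}\le C/t$. The second, with (4), gives $[\varphi-\varphi_t]_0\le Ct^s$. The third gives $[\varphi_t]_s\le C$.

(ii) Apply Lemma 6 to $\varphi/M$, which is $(1,1)$-smoothable, and multiply the resulting upper level by $M$. ∎

### C.7 Proof of Theorem 2

(i) Lemmas 3 and 4 give $V$ with $\partial_tV(\cdot,0)=\varphi$, $\|V\|_s\le C_2$ and $[V]_{s+1}\le C\sqrt d$. By (2), $[V]_r\le Cd^{(r-s)/2}$. Apply Lemma 5 to $V/(2C_2)$ and take $f=2C_2y$.

(ii) Let $\varphi=F$ be the function of Proposition 1. Given a representation, choose

$$\lambda=\max\{1,\ 2L_f/\mu,\ C_f^2/(2\mu c_0)\}.$$

Lemma 2 gives $|L_\lambda^*-F|\le c_0$ and $[L_\lambda^*]_r\le C'([f]_r+\lambda[g]_r)$. Now apply Proposition 1 with $G=L_\lambda^*$. ∎

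### C.8 Proof of Theorem 3

(i) Combine the second claim of Lemma 3 with Lemma 6. The resulting representation has $f\in C^\infty$, $C_f=1$, $\mu=2/3$, $L_g\le C$ and $[g]_{s+1}\le Cd^{s/(2s+2)}$.

(ii) Let $F$ be as in Proposition 1. Fix a unit vector $e$, and put $\rho_i=8^{-i}$ and $x_i=4\rho_ie$. The balls $x_i+B_{2\rho_i}$ are disjoint. Define

$$\varphi(x)=\frac12\sum_{i\ge1}\rho_i^s\,F\Big(\frac{x-x_i}{\rho_i}\Big).$$

The series converges in $C^{m-1}$. The rescaling increases no seminorm of order at most $s$, and any two points meet the supports of at most two summands. Hence $\|\varphi\|_s\le1$.

Take a representation as in the statement. We may assume $\Gamma_s(f,g)<\infty$; set $\Gamma=1+\Gamma_s(f,g)$. Let $W$ and $\Pi$ be given by Lemma 10, and define

$$D_t(x)=\sum_jw_j\frac{W(x,jt)-W(x,0)}{jt}.$$

For every $t>0$ we have $[D_t]_{s+1}\le C\Gamma/t$, and (4) gives $|D_t-\partial_tW(\cdot,0)|\le C\Gamma t^s$. For $\tau>0$, put

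$$G_i(u)=2\rho_i^{-s}\,(D_{\tau\rho_i}+\Pi)(x_i+\rho_iu).$$

For $u\in B_2$ we have $F(u)=2\rho_i^{-s}\varphi(x_i+\rho_iu)$ and $\|x_i+\rho_iu\|\le6\rho_i$. Also $[\Pi]_{s+1}=0$. Lemma 10 therefore gives

$$\sup_{B_2}|G_i-F|\le C_3\Gamma\tau^s+o(1)\quad(i\to\infty),\qquad [G_i]_{s+1}\le C\Gamma/\tau .$$

Choose $\tau$ so that $C_3\Gamma\tau^s=c_0/2$, and then take $i$ large. Proposition 1 with $r=s+1$ yields

$$c\sqrt d\le1+C\,\Gamma^{1+1/s}.$$

Since $\Gamma\ge1$, this gives $\Gamma\ge c\,d^{s/(2s+2)}$. ∎
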